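# Error Bounds for the Optimal Transport Filter without Convexity, Uniformly in Time and in the Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The subject of this paper is the optimal transport (OT) filter, which replaces each Bayes update by a map learned from a max-min problem. Al-Jarrah, Jin, Hosseini and Taghvaei showed that an optimality gap $\epsilon$ produces an error $O(\sqrt\epsilon)$ in one update if the learned potential is strongly convex. We obtain the same order for the mean error of the whole filter, with no convexity assumption, no assumption on the observation kernel, and no filter stability hypothesis. For dissipative dynamics with Gaussian noise, the bound holds over a horizon polynomial in $1/\epsilon$. It holds for all time if the drift is bounded or if the filter is periodically restarted. Examples show that the rate is optimal, and that without restarts the filter can diverge at arbitrarily small gap, even in a scalar linear Gaussian model.

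## 1. Introduction

We study how the training errors of a transport-based nonlinear filter accumulate over time. The hidden state $X_t\in\mathbb R^n$ and the observation $Y_t\in\mathbb R^m$ obey

$$X_t=b(X_{t-1})+V_t,\qquad X_0\sim\pi_0,\qquad Y_t\sim h(\cdot\mid X_t).\tag{1}$$

The $V_t$ are independent standard Gaussian vectors; other noise levels reduce to this one by rescaling the state. The drift $b$ is $L$-Lipschitz with $L\ge1$, and $\pi_0$ has a finite second moment. The probability kernel $h$ is arbitrary and need not have a density. The goal is to approximate the posterior $\pi_t=\mathbb P(X_t\in\cdot\mid Y_{1:t})$.

The OT filter (Taghvaei & Hosseini, 2022; Al-Jarrah et al., 2023) trains a potential $f$ and a map $T$ at each step, using observations simulated from its current prior. It then pushes that prior through $T(\cdot,Y_t)$. The guarantee of Al-Jarrah, Jin, Hosseini & Taghvaei (2024, Props. 2.4 and 2.7), a paper we refer to as AJHT, concerns one such step. If $(f,T)$ has optimality gap $\epsilon$ for a prior $\pi$, and $\frac12|x|^2-f(x,y)$ is $\alpha$-strongly convex in $x$, then

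$$\mathbb E|T(\overline X,Y)-\overline T(\overline X,Y)|^2\le\frac{4\epsilon}{\alpha},\qquad d\big(T(\cdot,Y)_\#\pi,\mathcal B_Y(\pi)\big)\le\sqrt{\frac{4\epsilon}{\alpha}}.\tag{2}$$

Here $\overline T$ is the Brenier map from $\pi$ to the posterior $\mathcal B_Y(\pi)$. The remaining notation is given in Sec. 2.

Three obstacles separate (2) from a guarantee for the filter. First, trained potentials are not convex; AJHT observe this numerically and propose relaxing the assumption as future work. Second, later Bayes updates may amplify an earlier error. The existing time-uniform bounds exclude this by assuming uniform filter stability (Al-Jarrah et al., 2023, 2025), which can fail even for linear Gaussian models. Third, the gap is an average over the filter's own simulated observations, whereas the map is evaluated at real ones. Sec. 4 discusses the literature in more detail.

The paper makes two contributions. (1) We remove all three obstacles. Theorem 2.3 bounds the mean filtering error by $C\sqrt\epsilon$, with $C$ independent of time, of the potentials and of $h$. Props. 2.1 and 2.2 give explicit constants for one step and for a finite horizon. (2) In Sec. 3 we show that the rate is optimal and that the restarts used for unbounded drift cannot be omitted.

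## 2. Error analysis of the OT method

### 2.1 Exact filter

Let $\mathcal A\pi$ be the law of $b(X)+V$ for $X\sim\pi$, and let $\mathcal A^*\theta(x)=\mathbb E\,\theta(b(x)+V)$. Let $\mathcal B_y(\pi)$ be the conditional law of $X\sim\pi$ given $Y=y$, where $Y\sim h(\cdot\mid X)$. The exact filter satisfies

$$\mu_t=\mathcal A\pi_{t-1},\qquad \pi_t=\mathcal B_{Y_t}(\mu_t).$$

Write $\mathcal G$ for the $1$-Lipschitz functions bounded by one, and set

$$\|\mu-\nu\|=\sup_{|g|\le1}|\mu(g)-\nu(g)|,\qquad d_{\rm BL}(\mu,\nu)=\sup_{g\in\mathcal G}|\mu(g)-\nu(g)|.$$

For random measures, AJHT use $d(\mu,\nu)=\sup_{g\in\mathcal G}(\mathbb E|\mu(g)-\nu(g)|^2)^{1/2}$. We mostly use the mean error $\mathbb E\,d_{\rm BL}$. Since $\|N(u,I)-N(u',I)\|\le|u-u'|$,

$$|\mathcal A^*\theta(x)-\mathcal A^*\theta(x')|\le2L\,(1\wedge|x-x'|)\qquad\text{if }|\theta|\le1.\tag{3}$$

### 2.2 OT formulation

Let $\pi$ have a density and a finite second moment. Take $X\sim\pi$, $Y\sim h(\cdot\mid X)$, and $\overline X\sim\pi$ independent of $(X,Y)$. For a.e. $y$ there is a unique quadratic-cost optimal map $\overline T(\cdot,y)$ from $\pi$ to $\mathcal B_y(\pi)$ (Brenier, 1991). It can be chosen measurably in $y$ and in any further parameters (Villani, 2009, Cor. 5.22).

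The method maximizes over $f$ and minimizes over $T$ the objective

$$J(f,T)=\mathbb E\Big[f(X,Y)-f(T(\overline X,Y),Y)+\tfrac12|T(\overline X,Y)-\overline X|^2\Big].$$

Its max-min value is $J^\star=\frac12\mathbb E|\overline T(\overline X,Y)-\overline X|^2$. Throughout, a *pair* $(f,T)$ is only required to be measurable, with $f$ continuous in $x$ and the three terms of $J$ integrable. As in AJHT, its optimality gap is

$$\epsilon(f,T)=\Big[J(f,T)-\inf_SJ(f,S)\Big]+\Big[J^\star-\inf_SJ(f,S)\Big].$$

Put $\phi(z,y)=\frac12|z|^2-f(z,y)$ and $\psi(x,y)=\sup_z\{x\cdot z-\phi(z,y)\}$. The function $\psi$ is convex in $x$ whether or not $\phi$ is. With $Z=\overline T(\overline X,Y)$ and $Z'=T(\overline X,Y)$, define

$$G=\psi(\overline X,Y)+\phi(Z,Y)-\overline X\cdot Z\ge0,$$

and define $G'$ in the same way from $Z'$. Appendix A.1 verifies that

$$\epsilon(f,T)=\mathbb E[G+G'].\tag{4}$$

Our first result replaces convexity of the potential by a property of the prior. For $\pi$ with density $p$, let $I(\pi)=4\int|\nabla\sqrt p|^2$ be its Fisher information. Let $\operatorname{Var}$ denote the trace of the covariance.

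**Proposition 2.1.** *Suppose $I(\pi)<\infty$, and let $(f,T)$ be any pair. Set $w(y)=\mathbb E[1\wedge|T(\overline X,y)-\overline T(\overline X,y)|]$ and $v(y)=\operatorname{Var}\mathcal B_y(\pi)$. Then*

$$\mathbb E\frac{w(Y)^2}{1+\sqrt{v(Y)}}\le26\sqrt{I(\pi)}\,\epsilon(f,T),$$

*and consequently*

$$\big(\mathbb E\,w(Y)\big)^2\le26\sqrt{I(\pi)}\,\big(1+\sqrt{\operatorname{Var}\pi}\big)\,\epsilon(f,T).\tag{5}$$

*Proof sketch.* A random move of $\overline X$ that preserves $\pi$ also preserves the mean of $\psi$. Two distant approximate subgradients would force that mean to increase. See Appendix B.1. ∎

We have $d_{\rm BL}(T(\cdot,y)_\#\pi,\mathcal B_y(\pi))\le2w(y)$. Thus, if $v\le\bar v$, the second bound in (2) holds for every potential, with $1/\alpha$ replaced by $26\sqrt{I(\pi)}(1+\sqrt{\bar v})$. In filtering, the condition on the prior is automatic: convexity of the Fisher information gives $I(\mathcal A\pi)\le n$ for every $\pi$.

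### 2.3 Approximate filter

An *OT filter* is a recursion

$$\widehat\pi_0=\pi_0,\qquad\widehat\mu_t=\mathcal A\widehat\pi_{t-1},\qquad\widehat\pi_t=T_t(\cdot,Y_t)_\#\widehat\mu_t.\tag{6}$$

The pair $(f_t,T_t)$ may depend measurably on $Y_{1:t-1}$ and on training randomness independent of (1). We condition on the latter in all proofs. Let $\epsilon_t$ be the gap of this pair for the prior $\widehat\mu_t$.

**Proposition 2.2.** *The following hold for every observation kernel and every OT filter.*

*(a) With $\delta_j=\big(26\sqrt n\,(1+\sqrt{\operatorname{Var}\widehat\mu_j})\,\epsilon_j\big)^{1/2}$,*

$$\mathbb E\,d_{\rm BL}(\widehat\pi_t,\pi_t)\le8L\sum_{j=1}^t\mathbb E\,\delta_j.$$

*(b) If almost surely every $\epsilon_j\le\epsilon$ and every $\frac12|x|^2-f_j(x,y)$ is $\alpha$-strongly convex in $x$, then*

$$d(\widehat\pi_t,\pi_t)\le\Big(1+L\sqrt{8(t-1)}\Big)\sqrt{4\epsilon/\alpha}.$$

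*Proof sketch.* We compare joint laws of states and observations, so no lower bound on the normalizing constant in Bayes' rule is needed. See Appendix B.3. ∎

All expectations here are under the true model. At $t=1$, part (b) is the bound of AJHT.

### 2.4 Uniform error bound

To remove the growth in $t$, we assume that for some $\lambda\in[0,1)$, $B<\infty$ and $\gamma>0$,

$$|b(x)|\le\lambda|x|+B,\qquad\sup_{t\ge1}\mathbb E\,e^{\gamma|X_t|^2}\le2.\tag{7}$$

If $\pi_0$ is sub-Gaussian, the second condition follows from the first, because $|X_t|\le\lambda^t|X_0|+\sum_{j\le t}\lambda^{t-j}(B+|V_j|)$. After rescaling, (7) covers the bimodal dynamic model and the dynamic in-painting model of AJHT.

The *restarted filter with period $K$* launches a copy of (6) at each time $s=iK$, $i\ge0$. This copy starts from $\mathcal A^s\pi_0$, which can be simulated without data, and processes $Y_{s+1},Y_{s+2},\dots$. It supplies the output at times $s+K\le t<s+2K$. The first copy also supplies the output for $t<K$. At most two copies run at once.

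**Theorem 2.3.** *Assume (7). There are constants $C,c>0$, depending only on $n,L,\lambda,B,\gamma$, with the following property. Let $h$ be any observation kernel, let $0<\epsilon\le\frac12$, and suppose that all optimality gaps are at most $\epsilon$ almost surely. Then*

$$\mathbb E\,d_{\rm BL}(\widehat\pi_t,\pi_t)\le C\sqrt\epsilon\tag{8}$$

*holds in each of these cases:*

*(i) for the filter (6) and all $t\le\epsilon^{-c}$;*

*(ii) for the restarted filter with $K=\lceil\log^3(1/\epsilon)\rceil$ and all $t\ge1$;*

*(iii) for the filter (6) and all $t\ge1$, if $\lambda=0$.*

*Proof sketch.* The approximate filter is the exact filter of a perturbed model, so its error expands into one term per update. The main estimate, (15) below, shows that an update changes the mean of a bounded test function by at most $C\sqrt\epsilon$ times a power of that function's $L^1$ norm under the *true* model, up to a negligible remainder. These norms are summable over the age of the update. The same estimate transfers the result from simulated to real observations. See Appendices B.4 and B.5. ∎

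**Remark 2.4.** Independent particles that follow the dynamics and the learned maps, and are not used in training, are conditionally i.i.d. from $\widehat\pi_t$. Using $N$ of them adds at most $N^{-1/2}$ to the mean error for each $g\in\mathcal G$. The likelihood therefore affects the bound only through the gap that training achieves. By contrast, the lower bound for importance sampling in AJHT (Prop. 2.7) involves the second moment of the normalized likelihood.

## 3. Lower bounds

In this section $c$ and $C$ are universal positive constants.

### 3.1 A multimodal static example

Let $X\sim N(0,I_n)$ and $Y=(X(i)^2)_{i\le n}$, and write $a_i=\sqrt{y_i}$. The posterior is uniform on $S_y=\prod_i\{\pm a_i\}$, and $\overline T(x,y)_i=a_i\operatorname{sign}x_i$.

Fix $0<\rho\le1/n$, and let $\mathcal I=\{i:1\le a_i\le2\}$ and $g_y(x)=\prod_{i\in\mathcal I}\operatorname{sign}x_i$. If $g_y(x)=-1$ and some $i\in\mathcal I$ has $|x_i|\le\rho$, obtain $T$ from $\overline T$ by flipping the first such coordinate. Otherwise let $T=\overline T$. The probability of a flip lies between $cn\rho$ and $n\rho$.

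Take $\phi(z,y)=\Lambda\operatorname{dist}(z,S_y)^2$, so that $\psi(x,y)=\sum_ia_i|x_i|+|x|^2/(4\Lambda)$. By (4), the gap is at most $4n\rho^2+n/(2\Lambda)$. For large $\Lambda$ this is at most $\epsilon:=5n\rho^2$. The restriction of $g_y$ to $S_y$ extends to an element of $\mathcal G$, and each flip increases it by two. Hence

$$\mathbb E\,d_{\rm BL}\big(T(\cdot,Y)_\#\pi,\mathcal B_Y(\pi)\big)\ge c\sqrt{n\epsilon}.$$

Prop. 2.1 gives the upper bound $15\sqrt{n\epsilon}$, so it is sharp in both $\epsilon$ and $n$. The mean squared map error is also at least $c\sqrt{n\epsilon}$. Thus the first bound in (2) cannot remain linear in $\epsilon$ for general potentials.

### 3.2 A bimodal example in high dimension

Let $n$ be large, $a=n^{-1/4}$, $b(x)=ax$, $\pi_0=N(0,I_n/(1-a^2))$ and $Y_t=X_tX_t^\top$. From the observations choose $z_t\in\{\pm X_t\}$, with $w_t:=a\,z_t\cdot z_{t-1}\ge0$ for $t\ge2$. The posterior is uniform on $\{\pm z_t\}$.

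We construct a filter that gives these points weights $(1\pm\beta_t)/2$. Exact conditioning of $\widehat\mu_t$ replaces $\beta_{t-1}$ by $\beta_{t-1}\tanh w_t$. It is realized by the Brenier map $z_t\operatorname{sign}(e\cdot x-s)$, where $e=z_t/|z_t|$ and $s$ is the appropriate quantile. Instead, use

$$T_t=z_t\operatorname{sign}\big(e\cdot x-s+\sqrt{\epsilon/|z_t|}\big),\qquad\phi_t(z)=s\,e\cdot z+\Lambda\operatorname{dist}(z,\{\pm z_t\})^2.$$

Then $G=|\overline X-se|^2/(4\Lambda)$, and $G'-G$ equals $2|z_t||e\cdot\overline X-s|$ between the two thresholds and zero elsewhere. The density of $e\cdot\overline X$ is at most $\frac12$. Hence the gap is at most $\epsilon$ when $\Lambda$, which may depend on the observations, is large.

Let $\varphi$ be the standard normal density. For fixed observations, induction shows that as $\epsilon\to0$ the thresholds tend to zero and $\beta_t/\sqrt\epsilon\to\dot\beta_t$. Here $\dot\beta_1\ge c|z_1|^{-1/2}$ and

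$$\dot\beta_t=\dot\beta_{t-1}\tanh w_t+2\varphi(w_t/|z_t|)\,|z_t|^{-1/2}.$$

For each $j$, the bounds $n/2\le|X_j|^2\le2n$ and $|X_{j-1}\cdot V_j|\le an/4$ fail with probability at most $Ce^{-c\sqrt n}$. If they hold for all $j\le t$, then $\sqrt n/4\le w_j\le9\sqrt n/4$ for $2\le j\le t$. Fatou's lemma now gives

$$\liminf_{\epsilon\to0}\epsilon^{-1/2}\,\mathbb E\,d_{\rm BL}(\widehat\pi_t,\pi_t)\ge c\,t\,n^{-1/4},\qquad t\le e^{c\sqrt n}.$$

So the linear growth in Prop. 2.2(a) cannot be replaced by a smaller power of $t$ with a constant polynomial in $n$. The constant in Theorem 2.3(i) cannot be polynomial in $n$ either.

### 3.3 The linear Gaussian model

Let $n=1$, $b(x)=x/2$, $h(\cdot\mid x)=N(x,8/7)$ and $\pi_0=N(0,4/7)$. The Kalman filter has prior variance $8/7$, posterior variance $4/7$, and i.i.d. innovations $N_t\sim N(0,16/7)$. For a prior $N(m,8/7)$, use the shifted Brenier map

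$$T(x,y)=m+\frac{y-m}2+\frac{x-m}{\sqrt2}+\zeta(y-m).$$

Let $\phi(\cdot,y)$ be the convex conjugate of a primitive of $T(\cdot,y)$. It is $\sqrt2$-strongly convex, and every gap equals $\mathbb E\zeta(N_1)^2/\sqrt2$. The measure $\widehat\pi_t$ is $\pi_t$ translated by $D_t$, where

$$D_0=0,\qquad D_t=D_{t-1}/4+\zeta(N_t-D_{t-1}/2).$$

For $\zeta\equiv\sqrt\epsilon$ we get $D_t\ge\sqrt\epsilon$ for all $t\ge1$. The rate in (8) is therefore optimal.

Next take $\zeta(u)=-8u\,\mathbf 1_{|u|>M}$, with $M$ chosen so that the gap equals a small $\epsilon$. Gaussian tail estimates give $\mathbb P(|N_1|>M)\ge c\epsilon/\log(1/\epsilon)$. At the first time $\sigma$ with $|N_\sigma|>M$, we have $|D_\sigma|\ge8M$.

With probability tending to one as $\epsilon\to0$, $|N_{\sigma+k}|\le2^kM$ for all $k\ge1$. On this event, induction shows that the argument of $\zeta$ stays outside $[-M,M]$ and that

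$$|D_{\sigma+k}|=\big|\tfrac{17}4D_{\sigma+k-1}-8N_{\sigma+k}\big|\ge2^{k+3}M.$$

Consequently, for all small $\epsilon$,

$$\mathbb E\,d_{\rm BL}(\widehat\pi_t,\pi_t)\ge1\qquad\text{for every }t\ge C\epsilon^{-1}\log(1/\epsilon).$$

After one large error, the real observations fall where the filter rarely simulates, and the gap no longer constrains the map there. A polynomial restriction on the horizon in Theorem 2.3(i) is thus necessary, even for strongly convex potentials.

## 4. Comparison with existing error bounds

The closest results are those for the OT filter itself. Al-Jarrah et al. (2023, Prop. 2) give a time-uniform bound of order $\sqrt\epsilon$ for convex potentials with Lipschitz gradients. They assume that the exact filter is geometrically stable in $d$, uniformly over initial laws. Two distant point masses show that this fails in the model of Sec. 3.3.

Al-Jarrah et al. (2025, Thm. 3.7) bound the mean filtering error in terms of the sample size, for smooth, strongly convex potentials. They identify the mismatch between simulated and real observations, and handle it by a bounded density ratio or by further stability assumptions. Theorem 2.3 needs none of these hypotheses, but it does not estimate the gap from a sample size. The use of a finite observation window, which underlies our restarts, appears in Al-Jarrah, Hosseini & Taghvaei (2024). For other transport filters, Li et al. (2026) propagate local errors through a recursion assumed to be stable, and Jorgensen et al. (2026) study convergence to the mean-field limit.

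For a single transport problem, (2) extends Makkuva et al. (2020) and Rout et al. (2022). It is known that an integrated Fenchel–Young gap can control a map without strong convexity. Mérigot (2026) and Cazelles et al. (2026) treat compactly supported sources; see also Ford (2026). Wang & Wang (2026) treat sources of bounded variation, with explicit dimension dependence. Selitskiy & Millard (2026) allow nonconvex Lipschitz potentials when the marginals are regular and the marginal error is included in the bound.

Prop. 2.1 is a version of this principle for arbitrary learned pairs and unbounded posteriors. Its proof uses the acceptance rule of Barker (1965). Lemma A.1 localizes the principle, using the small average oscillation of a convex function's gradient, an idea found in Carlier et al. (2025).

Summing local errors against a forgetting estimate is classical (Del Moral & Guionnet, 2001). Forgetting is known under global mixing conditions (Boyen & Koller, 1998; Chigansky & Liptser, 2004), and for more general signals under conditions on the likelihood (Douc et al., 2009; van Handel, 2009). We need constants independent of $h$, so we prove a sufficient version in Lemma A.2. It uses the martingale framework surveyed by Chigansky et al. (2011).

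## 5. Conclusions and limitations

Under (7), the optimality gaps alone control the mean error of the restarted OT filter for all time, at the optimal rate, for all potentials and all observation kernels.

The analysis uses Gaussian dynamic noise and, like (2), concerns population gaps. Theorem 2.3 bounds the mean of $d_{\rm BL}$. We obtain the rate $\sqrt\epsilon$ in the root-mean-square metric $d$ only in the settings of Props. 2.1 and 2.2(b). We have not determined the best horizon exponent in Theorem 2.3(i), or the exact growth of its constant with $n$.

## A. Preliminaries

Below, $C$ and $c$ are positive constants that depend only on $n,L,\lambda,B,\gamma$ and may change from line to line.

### A.1 Preliminaries on the optimality gap

Let $(z_i)$ be dense in $\mathbb R^n$. Let $S_k(x,y)$ minimize $\frac12|z-x|^2-f(z,y)$ among $T(x,y)$ and those $z_i$ with $i\le k$ and $|f(z_i,y)|\le k$. By continuity of $f$, the minimum decreases to $\frac12|x|^2-\psi(x,y)$. Monotone convergence gives

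$$\inf_SJ(f,S)=\mathbb E\big[f(X,Y)+\tfrac12|\overline X|^2-\psi(\overline X,Y)\big].$$

Also $J(f,\overline T)=J^\star$, because $(Z,Y)$ and $(X,Y)$ have the same law. The two brackets defining the gap are therefore $\mathbb EG'$ and $\mathbb EG$, which proves (4).

If the gap is finite, then $\psi(\overline X,Y)$ is integrable. Suppressing $Y$, the definition of $\psi$ gives, for every $x$,

$$\psi(x)-\psi(\overline X)\ge(x-\overline X)\cdot Z-G,\qquad\psi(x)-\psi(\overline X)\ge(x-\overline X)\cdot Z'-G'.\tag{9}$$

If the prior has a positive density, the convex function $\psi(\cdot,Y)$ is almost surely finite almost everywhere, and hence everywhere.

### A.2 Preliminaries on approximate subgradients

**Lemma A.1.** *Suppose that, given a random parameter $\Xi$, the law of $\overline X$ is a mixture of Gaussians with covariance $I_n$. Let $\psi=\psi(\cdot,\Xi)$ be finite and convex, and suppose (9) holds with $G,G'\ge0$ and $\mathbb E[G+G']\le\epsilon$. For every event $\mathcal E\in\sigma(\Xi)$, integer $R\ge1$ and $r\in[0,R]$,*

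$$\mathbb E\big[1\wedge|Z-Z'|;\ \mathcal E,\ |Z|\le R,\ |Z|\vee|Z'|\ge r\big]\le C\sqrt\epsilon\sum_{k=\lfloor r/2\rfloor-1}^{R}\big(\mathbb P(\mathcal E,|Z|>k)+\epsilon^{2/3}\big)^{1/4}.$$

*Proof.* **Step 1: one direction and one level.** Fix a unit vector $e$, an integer $k$ and $\rho>0$. Let $\Theta_k(u)=1\wedge(u-k)_+$ and $H=\Theta_k\circ\partial_e^+\psi$, where $\partial_e^+$ is the right directional derivative. Apply (9) at $\overline X\pm\rho e$. By convexity, and because $\Theta_k$ is nondecreasing and $1$-Lipschitz,

$$H(\overline X-\rho e)-G/\rho\le\Theta_k(e\cdot Z)\le H(\overline X+\rho e)+G/\rho.$$

The same holds for $Z'$ with $G'$.

Put $a_\pm=\mathbb E[H(\overline X\pm\rho e);\mathcal E]$ and $p=\mathbb P(\mathcal E,|Z|>k)+\epsilon^{2/3}$. The left inequality gives $a_-\le p+\epsilon/\rho$. By joint convexity of the squared Hellinger distance, the conditional densities $q_\pm$ of $\overline X\pm\rho e$ satisfy

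$$\int(\sqrt{q_+}-\sqrt{q_-})^2\le2(1-e^{-\rho^2/2})\le\rho^2.$$

Since $0\le H\le1$, Minkowski's inequality yields $\sqrt{a_+}\le\sqrt{a_-}+\rho$. Therefore

$$\mathbb E\big[|\Theta_k(e\cdot Z)-\Theta_k(e\cdot Z')|;\mathcal E\big]\le a_+-a_-+\frac\epsilon\rho\le\frac{2\epsilon}\rho+2\rho\sqrt p+2\rho^2.$$

For $\rho=\sqrt\epsilon\,p^{-1/4}\le\sqrt p$, this is at most $6\sqrt\epsilon\,p^{1/4}$.

**Step 2: summation.** Let $\mathcal N$ be a finite $\frac15$-net of the unit sphere. Take $z\ne z'$ with $|z|\le R$ and $|z|\vee|z'|\ge r$. Let $u$ be the direction of the longer vector. Choose the sign in $v=\pm(z-z')/|z-z'|$ so that $u\cdot v\ge0$. A point $e\in\mathcal N$ within $\frac15$ of $(u+v)/|u+v|$ has $e\cdot u\ge\frac12$ and $e\cdot v\ge\frac12$.

The interval between $e\cdot z$ and $e\cdot z'$ thus has length at least $|z-z'|/2$ and meets $[r/2,R]$. Its intersection with $[r/2-1,R+1]$ has length at least $\frac12(1\wedge|z-z'|)$. Hence

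$$1\wedge|z-z'|\le2\sum_{e\in\mathcal N}\sum_{k=\lfloor r/2\rfloor-1}^R|\Theta_k(e\cdot z)-\Theta_k(e\cdot z')|.$$

Applying Step 1 to each term proves the lemma. ∎

### A.3 Preliminaries on forgetting

For an integrable random variable $\theta$, define

$$\Gamma_t(\theta)=\mathbb E\,\big|\mathbb E[\theta\mid X_t,Y_{1:t}]-\mathbb E[\theta\mid Y_{1:t}]\big|.$$

Suppose $\theta$ is a probability density with respect to $\mathbb P$, and let $\pi_t^\theta$ be the filter under $\theta\,d\mathbb P$. By Bayes' formula, its density with respect to $\pi_t$ is the ratio of these two conditional expectations. Thus

$$\mathbb E\big[\theta\,\|\pi^\theta_t-\pi_t\|\big]=\Gamma_t(\theta)=\Gamma_t(\theta-1).\tag{10}$$

**Lemma A.2.** *Assume (7). If $1\le s\le t$ and $\theta$ is an integrable function of $(X_s,Y_{1:s})$, then for every $M>0$,*

$$\Gamma_t(\theta)\le CMe^{-c\sqrt{t-s}}+2\,\mathbb E(|\theta|-M)_+.$$

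*Proof.* By truncation and scaling, it suffices to prove $\Gamma_t(\theta)\le Ce^{-c\sqrt{t-s}}$ for $|\theta|\le1$ and $t>s$.

**Step 1: visits to a ball.** Let $\mathcal D_{i,l}$ be the event that $|X_j|>r_0$ for more than $l/4$ of the indices $i\le j<i+l$. By (7),

$$(1-\lambda)\sum_{j=i}^{i+l-1}|X_j|\le|X_i|+\sum_{j=i+1}^{i+l-1}(B+|V_j|).$$

The exponential Markov inequality gives $\mathbb P(\mathcal D_{i,l})\le C(\mathbb Ee^{B+|V_1|})^le^{-(1-\lambda)r_0l/4}$. Fix $r_0$ so that this is at most $Ce^{-l}$. There are $\kappa>0$ and a probability measure $\omega$ such that $N(b(x),I)\ge\kappa\omega$ for all $|x|\le r_0$.

**Step 2: a reverse martingale.** For $s\le j\le t$, set

$$U_j=\mathbb E[\theta\mid X_{j:t},Y_{1:t}],\qquad v_j=\mathbb E\big(U_j-\mathbb E[\theta\mid Y_{1:t}]\big)^2\le1.$$

Orthogonality gives $\mathbb E(U_i-U_j)^2=v_i-v_j$ for $i\le j$. By the Markov property, $U_j$ is a function of $(X_j,Y_{1:j})$, and $U_{j+1}=u_j(X_{j+1},Y_{1:j})$ for some $|u_j|\le1$. Put $m_j=\int u_j(x,Y_{1:j})\,\omega(dx)$. The minorization and Jensen's inequality give

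$$\mathbb E\big[(U_j-m_j)^2;|X_j|\le r_0\big]\le(v_j-v_{j+1})/\kappa.$$

**Step 3: contraction.** Suppose $s\le i<i+l\le t$, and let $m$ be a median of $m_i,\dots,m_{i+l-1}$. At least $l/2$ of these indices satisfy $|U_i-m_j|\ge|U_i-m|$. Outside $\mathcal D_{i,l}$, at least $l/4$ of those also satisfy $|X_j|\le r_0$. Since $m$ is a function of $Y_{1:t}$,

$$\begin{aligned}v_i\le\mathbb E(U_i-m)^2&\le4\mathbb P(\mathcal D_{i,l})+\frac4l\sum_{j=i}^{i+l-1}\mathbb E\big[(U_i-m_j)^2;|X_j|\le r_0\big]\\&\le Ce^{-l}+a\,(v_i-v_{i+l}),\end{aligned}$$

where $a=8+8/\kappa$. Hence $v_{i+l}\le(1-1/a)v_i+Ce^{-l}/a$. Iterating $l$ times with $l=\lfloor\sqrt{t-s}\rfloor$ gives $v_t\le(1-1/a)^l+Ce^{-l}$. Finally, $\Gamma_t(\theta)\le\sqrt{v_t}$. ∎

## B. Proofs of the main results

### B.1 Proof of Proposition 2.1

Assume the gap is finite. Fix $y$ such that $\psi(\cdot,y)\in L^1(\pi)$ and both $v=v(y)$ and $\epsilon_y=\mathbb E[G+G'\mid Y=y]$ are finite. Until the last paragraph, expectations are conditional on $Y=y$.

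Let $\xi\sim N(0,I_n)$ be independent of $\overline X$. For $\rho>0$ put $p'(x)=p(x+\rho\xi)$ and

$$A=\frac{p'(\overline X)}{p(\overline X)+p'(\overline X)}.$$

The involution $(x,\xi)\mapsto(x+\rho\xi,-\xi)$ exchanges $p$ and $p'$. It therefore preserves the law of $(\overline X,\xi)$ weighted by $A$. Hence

$$\mathbb E\big[A\big(\psi(\overline X+\rho\xi)-\psi(\overline X)\big)\big]=0,\qquad\mathbb E[A\xi]=0,$$

with absolutely convergent integrals. The same symmetry gives

$$\mathbb E(A-\tfrac12)^2=\frac18\mathbb E\int\frac{(p'-p)^2}{p'+p}\le\frac14\mathbb E\int(\sqrt{p'}-\sqrt p)^2\le\frac{\rho^2}4\mathbb E\int(\xi\cdot\nabla\sqrt p)^2=\frac{\rho^2I(\pi)}{16}.$$

Let $W=(Z'-Z)/(1\vee|Z'-Z|)$, so that $|W|\le1$ and $\mathbb E|W|=w(y)$. Since $Z+W$ is a convex combination of $Z$ and $Z'$, (9) implies

$$\psi(\overline X+\rho\xi)-\psi(\overline X)\ge\rho\,\xi\cdot Z+\rho(\xi\cdot W)_+-G-G'.$$

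Multiply by $A$ and take expectations. As $\mathbb E[A\xi]=0$, we may replace $Z$ by $Z-\mathbb EZ$. The variable $\xi\cdot(Z-\mathbb EZ)$ has mean zero and second moment $v$. The variable $(\xi\cdot W)_+$ has mean $\varphi(0)w(y)$ and second moment at most one. Writing $A=\frac12+(A-\frac12)$ and using Cauchy–Schwarz, we obtain

$$\frac{\varphi(0)}2w(y)\le\frac{\epsilon_y}\rho+\frac\rho4\sqrt{I(\pi)}\,(1+\sqrt v).$$

Optimizing over $\rho$ and using $4/\varphi(0)^2<26$ gives $w(y)^2\le26\,\epsilon_y\sqrt{I(\pi)}(1+\sqrt v)$.

Divide by $1+\sqrt v$ and average over $Y$ to get the first claim. Then (5) follows from Cauchy–Schwarz and $\mathbb Ev(Y)\le\operatorname{Var}\pi$. ∎

### B.2 A model for the approximate filter

Let $\nu_j=\mathcal B_{Y_j}(\widehat\mu_j)$, and let $\overline T_j$ be the conditional Brenier map for the prior $\widehat\mu_j$. Define a law $\mathbb Q$ for a process $(X_j,Y_j,X_j')$ as follows. Start from $X_0'\sim\pi_0$, and draw

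$$X_j\sim N(b(X'_{j-1}),I),\qquad Y_j\sim h(\cdot\mid X_j).$$

With $Y_{1:j}$ fixed and $\overline X\sim\widehat\mu_j$, draw $X_j'$ from the conditional law of $T_j(\overline X,Y_j)$ given $\overline T_j(\overline X,Y_j)=X_j$.

By induction, $X_j$ has law $\widehat\mu_j$ given $Y_{1:j-1}$, and

$$(X_j,X_j')\ \text{has the law of}\ \big(\overline T_j(\overline X,Y_j),T_j(\overline X,Y_j)\big)\ \text{given }Y_{1:j}.\tag{11}$$

The marginals in (11) are $\nu_j$ and $\widehat\pi_j$. Under $\mathbb Q$, the observation $Y_j$ has exactly the conditional law used to define $\epsilon_j$. The true law $\mathbb P$ is obtained by setting $X'_j=X_j$ instead.

Every measure $\mathcal A\pi$ has a positive Lebesgue density, so all the predictive laws of $Y_j$ are equivalent. Almost sure statements about finitely many observations are therefore the same under $\mathbb P$, $\mathbb Q$ and the other laws used below.

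### B.3 Proof of Proposition 2.2

**(a)** Let $D_j=\min_{a\ge0}\|\mu_j-a\widehat\mu_j\|$, so that $D_1=0$. Condition on $Y_{1:j-1}$ and take a minimizer $a$. Comparison with $a=0$ shows that $a\le2$. Let $\ell$ be the density of the conditional law of $Y_j$ under $\mathbb Q$ with respect to that under $\mathbb P$. Disintegrating the signed measure $(\mu_j-a\widehat\mu_j)(dx)\,h(dy\mid x)$ in $y$ gives

$$\mathbb E\big[\|\pi_j-a\ell\nu_j\|\mid Y_{1:j-1}\big]=D_j.$$

Let $w$ be the function of Prop. 2.1 for this update. By (5), $\mathbb E[\ell w\mid Y_{1:j-1}]\le\delta_j$. By (3),

$$D_{j+1}\le\|\mathcal A\pi_j-a\ell\mathcal A\widehat\pi_j\|\le\|\pi_j-a\ell\nu_j\|+4L\ell w.$$

Thus $\mathbb ED_{j+1}\le\mathbb ED_j+4L\,\mathbb E\delta_j$.

At the last step, every $g\in\mathcal G$ satisfies

$$|\pi_t(g)-a\ell\widehat\pi_t(g)|\le\|\pi_t-a\ell\nu_t\|+4\ell w.$$

Taking $g=1$ bounds $|1-a\ell|$ by the same quantity. Hence $\mathbb E\,d_{\rm BL}(\widehat\pi_t,\pi_t)\le2\mathbb ED_t+8\mathbb E\delta_t$, which proves (a).

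**(b)** Testing the supremum that defines $\psi$ at $(Z+Z')/2$ gives

$$G+G'\ge\phi(Z)+\phi(Z')-2\phi\big(\tfrac{Z+Z'}2\big)\ge\tfrac\alpha4|Z-Z'|^2.$$

This recovers (2), and by (11) it gives $\mathbb E_{\mathbb Q}|X_j-X_j'|^2\le4\epsilon/\alpha$.

Compare $\mathbb Q$ with the law that draws the $X_j'$ in the same way but propagates from $X_j$. Under the latter, $(X_j,Y_j)_j$ follows (1). Let $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, computed for the laws of $(X_t,Y_{1:t})$. This is at most the relative entropy, so the chain rule gives

$$H^2\le\frac12\sum_{j<t}\mathbb E_{\mathbb Q}|b(X'_j)-b(X_j)|^2\le2L^2(t-1)\epsilon/\alpha.$$

Let $p,q$ be densities of $Y_{1:t}$ under $\mathbb P,\mathbb Q$, and let $\varrho=\int\sqrt{d\nu_t\,d\pi_t}$. Then

$$H^2=\int(p+q-2\varrho\sqrt{pq})\ge\int p\,(1-\varrho^2)\ge\tfrac14\mathbb E\|\nu_t-\pi_t\|^2.$$

For $D=d_{\rm BL}(\widehat\pi_t,\nu_t)\le2$, Minkowski's inequality gives

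$$(\mathbb ED^2)^{1/2}\le(\mathbb E_{\mathbb Q}D^2)^{1/2}+2H\le\sqrt{4\epsilon/\alpha}+2H.$$

Thus $d(\widehat\pi_t,\pi_t)\le\sqrt{4\epsilon/\alpha}+4H$, as claimed. ∎

### B.4 Proof of Theorem 2.3(i)

Assume first that $t\le\epsilon^{-1/10}$, and set

$$R=\lceil\log(1/\epsilon)\rceil,\qquad\tau=\min\{j\ge1:|X_j|>R\},\qquad W_j=(1\wedge|X_j-X_j'|)\mathbf 1_{|X_j|\le R}.$$

By (7), $\mathbb P(|X_j|>R)\le C\epsilon$. Let $\widetilde{\mathbb Q}$ be defined like $\mathbb Q$, except that $X'_j=X_j$ for $j\ge\tau$. The two laws agree on paths up to time $t$ with $\tau>t$. In particular, they give the same probability to $\{\tau\le t\}$.

**Step 1: expansion of the error.** Let $u\le t$, and let $F(x,y_{1:u})$ be measurable with $|F|\le1$. We also write $F$ for $F(X_u,Y_{1:u})$. Put $F_u=F$, and for $j<u$ define

$$\theta_j(x,y_{1:j})=\int F_{j+1}(x,y_{1:j},y)\,h(dy\mid x),\qquad F_j=\mathcal A^*\theta_j,$$

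where $\mathcal A^*$ acts on $x$. Thus $\theta_j(X_{j+1},Y_{1:j})=\mathbb E[F\mid X_{j+1},Y_{1:j}]$ under the true model.

Under $\widetilde{\mathbb Q}$, the mean of $F_{j+1}(X_{j+1},Y_{1:j+1})$ equals that of $F_j(X_j',Y_{1:j})$, and the mean of $F_1(X_1,Y_1)$ is $\mathbb EF$. Telescoping gives

$$|\mathbb E_{\widetilde{\mathbb Q}}F-\mathbb EF|\le\sum_{j=1}^{u-1}\Delta_j(\theta_j),\tag{12}$$

where

$$\Delta_j(\theta)=\mathbb E_{\mathbb Q}\big[|\mathcal A^*\theta(X'_j,Y_{1:j})-\mathcal A^*\theta(X_j,Y_{1:j})|;\ |X_j|\le R\big].$$

Indeed, the $j$th increment vanishes when $\tau\le j$, and the two laws agree when $\tau>j$.

**Step 2: a preliminary bound.** By (4), (9) and (11), Lemma A.1 applies under $\mathbb Q$ with $\Xi=Y_{1:j}$. Bounding its probabilities by one gives $\mathbb E_{\mathbb Q}W_j\le CR\sqrt\epsilon$. By (3), the right side of (12) is then at most $CtR\sqrt\epsilon$.

Apply this to $F=\mathbf 1_{|x|>R}$ and sum over $u\le t$. We get $\widetilde{\mathbb Q}(\tau\le t)\le Ct^2R\sqrt\epsilon\le C\epsilon^{1/4}$. Hence every $F$ as in Step 1 satisfies

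$$|\mathbb E_{\mathbb Q}F-\mathbb EF|\le C\epsilon^{1/4}.\tag{13}$$

For $\mathcal E\in\sigma(Y_{1:j})$ it follows that

$$\mathbb Q(\mathcal E,|X_j|>k)\le\sqrt{\mathbb P(\mathcal E)\,\mathbb P(|X_j|>k)}+C\epsilon^{1/4}.$$

Insert this in Lemma A.1, and use (7) and $R\epsilon^{1/16}\le C\epsilon^{1/20}$. For $j\le t$ and $0\le r\le R$,

$$\mathbb E_{\mathbb Q}\big[W_j;\ \mathcal E,\ |X_j|\vee|X_j'|\ge r\big]\le C\sqrt\epsilon\,\big(\mathbb P(\mathcal E)^{1/8}e^{-cr^2}+\epsilon^{1/20}\big).\tag{14}$$

In particular, $\mathbb E_{\mathbb Q}W_j\le C\sqrt\epsilon$.

**Step 3: the main estimate.** We show that there is a constant $\eta\in(0,\frac1{20}]$ such that, for all $j<t$ and $|\theta|\le1$,

$$\Delta_j(\theta)\le C\sqrt\epsilon\,q^\eta,\qquad q=\epsilon\vee\mathbb E|\theta(X_{j+1},Y_{1:j})|.\tag{15}$$

Define $r\ge0$ by $32L^2r^2=\log(1/q)$, so that $r\le R$. Call a history $y_{1:j}$ *good* if

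$$\pi_j(|x|\le r)\ge\tfrac12\quad\text{and}\quad\pi_j(\mathcal A^*|\theta|)\le\sqrt q.$$

By Markov's inequality, the set $\mathcal E$ of the other histories has $\mathbb P(\mathcal E)\le4e^{-\gamma r^2}+\sqrt q\le Cq^c$. By (3) and (14), the events $\mathcal E$ and $\{|X_j|\vee|X_j'|\ge r\}$ together contribute at most $C\sqrt\epsilon\,q^c$ to $\Delta_j(\theta)$.

Now fix a good history. There is $x_0$ with $|x_0|\le r$ and $\mathcal A^*|\theta|(x_0)\le2\sqrt q$. With $\ell_z=e^{z\cdot V-|z|^2/2}$, we have

$$\mathcal A^*\theta(x)=\mathbb E\big[\theta(b(x_0)+V)\,\ell_{b(x)-b(x_0)}\big].$$

For a unit vector $e$,

$$\mathbb E(e\cdot\nabla_z\ell_z)^2=e^{|z|^2}\big(1+(e\cdot z)^2\big)\le e^{2|z|^2}.$$

On the ball $|z|\le2Lr$, the map $z\mapsto\ell_z$ is therefore Lipschitz in mean square with constant $e^{4L^2r^2}=q^{-1/8}$. Since $\theta^2\le|\theta|$, Cauchy–Schwarz gives, for $|x|,|x'|\le r$,

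$$|\mathcal A^*\theta(x)-\mathcal A^*\theta(x')|\le\sqrt2\,Lq^{1/8}|x-x'|\le Cq^{1/10}(1\wedge|x-x'|).$$

The last inequality uses $|x-x'|\le(1+2r)(1\wedge|x-x'|)$. The remaining contribution to $\Delta_j(\theta)$ is thus at most $Cq^{1/10}\mathbb E_{\mathbb Q}W_j\le C\sqrt\epsilon\,q^{1/10}$. This proves (15).

From now on let $t\le\epsilon^{-\eta/4}$, which implies the earlier restriction on $t$. Since $\mathbb E|\theta_j|\le\mathbb E|F|$, (12) and (15) give

$$|\mathbb E_{\widetilde{\mathbb Q}}F-\mathbb EF|\le Ct\sqrt\epsilon\,(\epsilon\vee\mathbb E|F|)^\eta.\tag{16}$$

Applying (16) to $F=\mathbf 1_{|x|>R}$ and summing over $u\le t$, we find

$$\mathbb Q(\tau\le t)\le Ct\epsilon+Ct^2\epsilon^{1/2+\eta}\le C\sqrt\epsilon.\tag{17}$$

So $|\mathbb E_{\mathbb Q}F-\mathbb E_{\widetilde{\mathbb Q}}F|\le C\sqrt\epsilon$ whenever $|F|\le1$.

**Step 4: the error under simulated observations.** Take $g(x,y_{1:t})$ with $|g|\le1$, and set $F=\frac12(g-\pi_t(g))$. Then $\mathbb E[F\mid Y_{1:t}]=0$. With $\sigma_j=\operatorname{sign}\theta_j(X_{j+1},Y_{1:j})$, Lemma A.2 gives

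$$\mathbb E|\theta_j|=\mathbb E[\sigma_jF]\le\Gamma_t(\sigma_j)\le Ce^{-c\sqrt{t-j-1}}.$$

By (12), (15) and (17),

$$|\mathbb E_{\mathbb Q}F|\le C\sqrt\epsilon\Big(1+t\epsilon^\eta+\sum_{k\ge0}e^{-c\eta\sqrt k}\Big)\le C\sqrt\epsilon.$$

Taking the supremum over $g$ yields $\mathbb E_{\mathbb Q}\|\nu_t-\pi_t\|\le C\sqrt\epsilon$. Write $e_t=d_{\rm BL}(\widehat\pi_t,\pi_t)$, a function of $Y_{1:t}$. By (11), (14) and (17),

$$\mathbb E_{\mathbb Q}e_t\le\mathbb E_{\mathbb Q}\|\nu_t-\pi_t\|+2\mathbb E_{\mathbb Q}W_t+2\mathbb Q(\tau\le t)\le C\sqrt\epsilon.$$

**Step 5: the error under real observations.** Take $F=e_t/2$. First, (13) gives $\mathbb Ee_t\le C\epsilon^{1/4}$. Substituting this into (16) gives

$$\mathbb Ee_t\le\mathbb E_{\widetilde{\mathbb Q}}e_t+Ct\,\epsilon^{1/2+\eta/4}\le C\sqrt\epsilon.$$

This proves (i) with horizon $\epsilon^{-\eta/4}$. ∎

### B.5 Proof of Theorem 2.3(ii) and (iii)

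Since $d_{\rm BL}\le2$, we may assume that $\epsilon$ is smaller than a constant.

**(ii)** For small $\epsilon$, the time $2K$ is within the horizon of (i). The model started from $\mathcal A^s\pi_0$ satisfies (7) with the same constants. By (i), the copy launched at $s$ is therefore within $C\sqrt\epsilon$, in mean, of

$$\pi_{s,t}=\mathbb P(X_t\in\cdot\mid Y_{s+1:t}).$$

It remains to compare $\pi_{s,t}$ with $\pi_t$ when $s>0$ and $t-s\ge K$.

Let $p$ be the unconditional density of $X_{s+1}$, and identify $\mu_{s+1}$ with its density. Given $Y_{1:s}=y$, the law of $(X_j,Y_j)_{j>s}$ has density $\theta_y=(\mu_{s+1}/p)(X_{s+1})$ with respect to its unconditional law. Since $\mu_{s+1}\le1$ pointwise,

$$\int\mathbb E(\theta_y-M)_+\,\mathbb P(Y_{1:s}\in dy)\le\mathbb P\big(p(X_{s+1})<1/M\big)\le M^{-1/2}\int\sqrt p\le CM^{-1/2}.$$

The last inequality follows from (7) and Cauchy–Schwarz. Apply (10) and Lemma A.2 to the shifted model with $M=1/\epsilon$, and average over $y$:

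$$\mathbb E\|\pi_t-\pi_{s,t}\|\le C\epsilon^{-1}e^{-c\sqrt{K-1}}+C\sqrt\epsilon\le C\sqrt\epsilon.$$

**(iii)** Here $|b|\le B$, so $\operatorname{Var}\widehat\mu_j\le B^2+n$ and $\delta_j\le C\sqrt\epsilon$. Condition on $Y_{1:s}$. Let $\mathbb P'$ be the law of the future of (1) started from $\widehat\pi_s$, and let $\pi'_{s+k}$ be its exact filter. This model satisfies (7) with constants independent of $\widehat\pi_s$. By Prop. 2.2(a), the quantity $D=d_{\rm BL}(\widehat\pi_{s+k},\pi'_{s+k})$ has $\mathbb E'D\le Ck\sqrt\epsilon$.

The true conditional law of the future has density $\theta=(\mu_{s+1}/\widehat\mu_{s+1})(X_{s+1})$ with respect to $\mathbb P'$. For each $x$, the function $z\mapsto e^{x\cdot b(z)-|b(z)|^2/2}$ is at least $ce^{-B|x|}$. Its supremum and Lipschitz constant are at most $Ce^{C|x|}$. Integrating it against $\pi_s$ and $\widehat\pi_s$ shows that

$$|\theta-1|\le Ce_s\,e^{C|X_{s+1}|},\qquad\text{and so}\qquad\mathbb E'(\theta-1)^2\le Ce_s^2.$$

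Cauchy–Schwarz and $D\le2$ give

$$\mathbb E'[\theta D]\le Ck\sqrt\epsilon+Ce_s(k\sqrt\epsilon)^{1/2}.$$

If $e_s>0$, apply (10) and Lemma A.2 to $\theta-1$ with $M=ke_s$:

$$\mathbb E'\big[\theta\,\|\pi_{s+k}-\pi'_{s+k}\|\big]\le Ce_s\big(ke^{-c\sqrt{k-1}}+1/k\big)\le Ce_s/k.$$

If $e_s=0$, this bound is immediate. Adding the two estimates and averaging over $Y_{1:s}$,

$$\mathbb Ee_{s+k}\le Ck\sqrt\epsilon+C\big((k\sqrt\epsilon)^{1/2}+1/k\big)\mathbb Ee_s.$$

Fix $k$ large, and then take $\epsilon$ small enough that the coefficient of $\mathbb Ee_s$ is at most $\frac12$. Prop. 2.2(a) gives $\mathbb Ee_s\le Ck\sqrt\epsilon$ for $s\le k$. Induction now yields $\sup_t\mathbb Ee_t\le C\sqrt\epsilon$. ∎
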